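# One Integrand for Both Bounds of Semi-Implicit Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-implicit variational inference (SIVI) rests on a theorem that places the evidence lower bound (ELBO) between two sequences of computable surrogates, each converging to it. A short proof of this theorem is given by showing that the two approximation gaps are integrals of one explicit function, against $dt/t^2$ and $dt/t$, respectively. This function decreases to zero as the number of mixing samples grows, which yields both bounds, their monotonicity, and both limits at once. The proof uses no law of large numbers, uniform integrability, or averaging over subsets. It needs no boundedness or variance assumption, and shows that each sequence converges to the ELBO as soon as one of its terms is finite.

## 1. Introduction

Variational inference approximates a posterior by maximizing the evidence lower bound (ELBO) over a family of distributions (Jordan et al., 1999). Semi-implicit variational inference (SIVI), due to Yin & Zhou (2018), takes this family to consist of mixtures whose components have known densities and whose mixing distribution can only be sampled. As the mixture density is unavailable, it is replaced in the ELBO by an average of sampled components. One obtains a lower surrogate if the average includes the component that generated the latent variable, and an upper surrogate if it does not.

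The main theoretical result of Yin & Zhou (2018), consisting of their Propositions 2 and 3 and their inequalities (4) and (7), is a sandwich theorem. The lower surrogates start below the ELBO and converge to it, while the upper surrogates decrease to it. Molchanov et al. (2019) added that the lower surrogates increase. Existing proofs treat order and convergence by different means. Order comes from convexity and symmetrization. Convergence comes from the strong law of large numbers, after which a limit must be moved through the expectation of an unbounded logarithm. That step is commonly left informal or secured by an extra assumption.

To avoid it, we compute the gaps exactly. The argument has three steps: 1) both gaps are expectations of functions of the same sample mean; 2) both functions are integrals of the same Taylor remainder of the exponential, whose expectation is explicit by independence; and 3) this expectation decreases to zero by Jensen's inequality and the compound interest limit. Beyond calculus, the tools are scalar Jensen, Tonelli's theorem, and dominated convergence. Writing a logarithm as an integral of exponentials is classical (see Merhav & Sason, 2020). Our contribution is to reduce the entire sandwich theorem to one monotone integrand.

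## 2. Semi-Implicit Family and Surrogate ELBOs

### 2.1. Variational Family

Let $p(x,z)$ be the joint density of fixed data $x$ and a latent variable $z$, with $p(x)<\infty$. Let $q(z\,|\,\psi)$ be a jointly measurable family of probability densities with respect to a $\sigma$-finite measure, and let $\psi$ follow an arbitrary mixing distribution. The variational density and its ELBO are

$$h(z)=\mathbb{E}_{\psi}\,q(z\,|\,\psi),\qquad \mathcal{L}=\mathbb{E}_{z\sim h}\log\frac{p(x,z)}{h(z)}. \tag{1}$$

We take $\mathcal{L}$ to be finite. The only other possibility, $\mathcal{L}=-\infty$, is covered in Appendix B.

### 2.2. Lower and Upper Surrogates

Let $\psi^{(1)},\psi^{(2)},\dots$ be independent copies of $\psi$, and let $h_n(z)=\frac1n\sum_{k=1}^n q(z\,|\,\psi^{(k)})$. For $n\ge1$, the surrogates are

$$\underline{\mathcal{L}}_{n-1}=\mathbb{E}_{\psi^{(1)},\dots,\psi^{(n)}}\,\mathbb{E}_{z\sim q(z|\psi^{(1)})}\log\frac{p(x,z)}{h_n(z)}, \tag{2}$$

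$$\bar{\mathcal{L}}_{n}=\mathbb{E}_{\psi^{(1)},\dots,\psi^{(n)}}\,\mathbb{E}_{z\sim h}\log\frac{p(x,z)}{h_n(z)}. \tag{3}$$

These are equations (9) and (10) of Yin & Zhou (2018), with the samples relabeled. Setting $n=1$ gives their basic bounds $\underline{\mathcal{L}}=\underline{\mathcal{L}}_0$ and $\bar{\mathcal{L}}=\bar{\mathcal{L}}_1$. Their regularizer and correction term are $B_K=\underline{\mathcal{L}}_K-\underline{\mathcal{L}}$ and $A_K=\bar{\mathcal{L}}-\bar{\mathcal{L}}_K$, whenever the corresponding basic bound is finite.

## 3. Sandwich Theorem for SIVI

We first give a formula for the distance from each surrogate to the ELBO, and then read the theorem from it. The proofs are collected in Appendix A.

### 3.1. Exact Gaps to the ELBO

For $z$ with $0<h(z)<\infty$, which holds almost surely under $h$, the weight $w=q(z\,|\,\psi)/h(z)$ is nonnegative and satisfies $\mathbb{E}_\psi w=1$. For $t>0$, define

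$$D_n(z,t)=\big(\mathbb{E}_{\psi}\,e^{-tw/n}\big)^n-e^{-t}. \tag{4}$$

**Proposition 1** (Gap formula). *For every $n\ge1$, we have $D_n\ge0$, the surrogates (2) and (3) are well defined, and*

$$\mathcal{L}-\underline{\mathcal{L}}_{n-1}=\mathbb{E}_{z\sim h}\int_0^\infty D_n(z,t)\,\frac{dt}{t^2},\qquad 
\bar{\mathcal{L}}_n-\mathcal{L}=\mathbb{E}_{z\sim h}\int_0^\infty D_n(z,t)\,\frac{dt}{t}, \tag{5}$$

*as identities in $[0,\infty]$.*

Thus the choice between the two surrogates only changes a power of $t$. Note also that (4) involves a single draw of $\psi$, so the sample size has become an ordinary numerical parameter.

### 3.2. Monotonicity and Convergence

The first term in (4) is the power mean of order $1/n$ of $e^{-tw}$. As the order falls to zero, it decreases to the geometric mean $e^{-t\mathbb{E}_\psi w}=e^{-t}$. Hence $D_n\downarrow0$, and (5) gives the following.

**Theorem 1** (Sandwich). *The surrogates satisfy*

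$$\underline{\mathcal{L}}=\underline{\mathcal{L}}_0\le\underline{\mathcal{L}}_1\le\underline{\mathcal{L}}_2\le\cdots\le\mathcal{L}\le\cdots\le\bar{\mathcal{L}}_2\le\bar{\mathcal{L}}_1=\bar{\mathcal{L}}. \tag{6}$$

*If some $\underline{\mathcal{L}}_K$ is finite, then $\lim_{K\to\infty}\underline{\mathcal{L}}_K=\mathcal{L}$. If some $\bar{\mathcal{L}}_K$ is finite, then $\lim_{K\to\infty}\bar{\mathcal{L}}_K=\mathcal{L}$.*

Finiteness is tacit in the original statements, which add $B_K$ to $\underline{\mathcal{L}}$ and subtract $A_K$ from $\bar{\mathcal{L}}$. It is also necessary, since a sequence of infinite terms cannot converge to a finite ELBO, and Section 5.2 shows that such sequences occur. Theorem 1 therefore gives each limit in every case in which it holds. Neither limit requires an assumption on the other sequence.

### 3.3. Strictness and Diminishing Returns

Although not needed for Theorem 1, other properties of $D_n$ pass to both gaps in the same way.

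**Proposition 2.** *Let $G_n$ be either gap in (5). Then $2G_n\le G_{n-1}+G_{n+1}$ for $n\ge2$. If $G_n$ is finite, then $G_{n+1}<G_n$ unless $q(\cdot\,|\,\psi)=h$ almost everywhere for almost every $\psi$.*

For a nondegenerate mixture, each additional sample thus strictly improves a finite bound, by no more than the preceding sample did.

## 4. Related Work

The proof of Yin & Zhou (2018) has several parts. It uses a functional Jensen inequality for the Kullback–Leibler (KL) divergence to get the basic lower bound, and the random-subset argument of Burda et al. (2016) to get monotonicity of the upper bounds. Both limits come from the strong law, supplemented for the lower one by a double-sequence argument at fixed $z$. Molchanov et al. (2019) prove that the lower surrogates increase and stay below the ELBO. They rewrite (2) as the average ELBO of a finite mixture, and the symmetry step in our equation (7) is that rewriting. Sobolev & Vetrov (2019) extend the lower bounds to learned proposals.

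The same pair of bounds appears in mutual information estimation (Poole et al., 2019) and Bayesian experimental design (Foster et al., 2020; 2021). Foster et al. (2021) obtain both limits from the strong law and bounded convergence. For the related importance weighted bound, Burda et al. (2016) assume bounded weights, Maddison et al. (2017) assume uniform integrability, and Cherief-Abdellatif et al. (2025) prove consistency of the resulting estimator under a logarithmic moment condition. Mattei & Frellsen (2022) explain monotonicity through the convex order and trace it to Marshall & Proschan (1965).

The shortest rigorous alternative that we know in the generality of Theorem 1 is the textbook argument for convex functions of sample means, applied to (7) and (8) below. Sample means form a reverse martingale, conditional Jensen gives monotonicity and uniform integrability, the law of large numbers identifies the limit, and Vitali's theorem transfers it to expectations. That argument is brief because it quotes these results. The present proof needs none of them, and never establishes that $h_n$ converges to $h$. Its scalar limit (12) is familiar from transform proofs of the weak law, but no continuity theorem has to follow it, since (5) already expresses the gaps through the transform. Monotonicity of the integrand supplies the dominating function.

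The closest work in technique is that of Merhav & Sason (2020), who use Frullani's integral and moment generating functions to evaluate expected logarithms and entropies of sums of independent variables. At fixed $z$, the second identity in (5) is their equation (3) after rescaling. Their aim is exact evaluation. In their example on the entropy of a sample mean (Section III-C), monotonicity is checked numerically and the limit is attributed to the law of large numbers. Laplace transforms of importance weights are also used by Daudel & Roueff (2024), and Vila et al. (2026) use the Frullani representation to compare logarithmic moments. We have not seen the common integrand (4) used to prove the two bounds and their convergence.

## 5. Examples

In both examples we take $p(x,z)=h(z)$, so that $\mathcal{L}=0$.

### 5.1. Unbounded Weights

Let $\psi$ be uniform on $[0,1)$ and let $q(z\,|\,\psi)=-\log\{z-\psi\}$ on $[0,1)$, where the braces denote the fractional part. Then $h=1$ and $w$ is standard exponential for each $z$, so the weights are bounded neither above nor away from zero. Here

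$$D_n(z,t)=(1+t/n)^{-n}-e^{-t}.$$

Since $D_1$ is $O(t^2)$ at zero and $O(1/t)$ at infinity, both gaps are finite. In this model Theorem 1 is an integrated form of $(1+t/n)^n\uparrow e^t$.

### 5.2. Infinite Surrogates

Let $\psi$ be a nonconstant integer-valued variable and let $q(z\,|\,\psi)=\mathbf{1}\{z=\psi\}$. In (3), the event $h_n(z)=0$ has positive probability for every $n$, so every upper surrogate is $+\infty$. In (2), we always have $h_n(z)\ge1/n$, so $\underline{\mathcal{L}}_{n-1}\le\log n-H(\psi)$, where $H$ is the Shannon entropy. If $H(\psi)=\infty$, every lower surrogate is $-\infty$. Hence neither finiteness condition in Theorem 1 can be removed.

## 6. Conclusions

The two gaps of SIVI are integrals of the same difference between a power mean and a geometric mean. The sign, monotonicity, and limit of this difference give the sandwich theorem for any mixing distribution, under finiteness conditions that are also necessary.

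## References

Burda, Y., Grosse, R., and Salakhutdinov, R. Importance weighted autoencoders. In *ICLR*, 2016. arXiv:1509.00519.

Cherief-Abdellatif, B.-E., Douc, R., Doucet, A., and Marival, H. On the asymptotics of importance weighted variational inference. arXiv:2501.08477, 2025.

Daudel, K. and Roueff, F. Learning with importance weighted variational inference. arXiv:2410.12035, 2024.

Foster, A., Jankowiak, M., O'Meara, M., Teh, Y. W., and Rainforth, T. A unified stochastic gradient approach to designing Bayesian-optimal experiments. In *AISTATS*, 2020. arXiv:1911.00294.

Foster, A., Ivanova, D. R., Malik, I., and Rainforth, T. Deep adaptive design: Amortizing sequential Bayesian experimental design. In *ICML*, 2021. arXiv:2103.02438.

Jordan, M. I., Ghahramani, Z., Jaakkola, T. S., and Saul, L. K. An introduction to variational methods for graphical models. *Machine Learning*, 37:183–233, 1999.

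Maddison, C. J., Lawson, D., Tucker, G., Heess, N., Norouzi, M., Mnih, A., Doucet, A., and Teh, Y. W. Filtering variational objectives. In *NIPS*, 2017. arXiv:1705.09279.

Marshall, A. W. and Proschan, F. An inequality for convex functions involving majorization. *J. Math. Anal. Appl.*, 12:87–90, 1965.

Mattei, P.-A. and Frellsen, J. Uphill roads to variational tightness: Monotonicity and Monte Carlo objectives. arXiv:2201.10989, 2022.

Merhav, N. and Sason, I. An integral representation of the logarithmic function with applications in information theory. *Entropy*, 22(1):51, 2020. arXiv:1912.05812.

Molchanov, D., Kharitonov, V., Sobolev, A., and Vetrov, D. Doubly semi-implicit variational inference. In *AISTATS*, 2019. arXiv:1810.02789.

Poole, B., Ozair, S., van den Oord, A., Alemi, A. A., and Tucker, G. On variational bounds of mutual information. In *ICML*, 2019. arXiv:1905.06922.

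Sobolev, A. and Vetrov, D. Importance weighted hierarchical variational inference. In *NeurIPS*, 2019. arXiv:1905.03290.

Vila, R., Nakano, E., and Castro, C. Tail representations for absolute, signed-power, inverse, and logarithmic moments. arXiv:2606.14019, 2026.

Yin, M. and Zhou, M. Semi-implicit variational inference. In *ICML*, 2018. arXiv:1805.11183.

## A. Proofs

*Proof of Proposition 1.* Let $\mathbb{E}$ refer to the sampling scheme in (3), where $z\sim h$ is independent of the $\psi^{(k)}$. Put $w_k=q(z\,|\,\psi^{(k)})/h(z)$ and $m=\frac1n\sum_{k=1}^n w_k=h_n(z)/h(z)$. Given $z$, the $w_k$ are independent and identically distributed with mean one. The scheme in (2) has the same marginal $h$ for $z$, and has density $w_1$ relative to the scheme in (3). Since $\log(p/h_n)=\log(p/h)-\log m$, symmetry of the $w_k$ and $\mathbb{E}m=1$ give

$$\mathcal{L}-\underline{\mathcal{L}}_{n-1}=\mathbb{E}[w_1\log m]=\mathbb{E}[m\log m]=\mathbb{E}[m\log m-m+1], \tag{7}$$

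$$\bar{\mathcal{L}}_n-\mathcal{L}=\mathbb{E}[-\log m]=\mathbb{E}[m-1-\log m]. \tag{8}$$

Here $0\log0=0$, and symmetry is applied separately to the positive and negative parts of $\log m$. All these expectations exist because $m\log m\ge-1/e$ and $\log m\le m$.

For any $m\ge0$ and $t>0$, Taylor's formula at $m=1$ gives

$$r(t,m):=e^{-tm}-e^{-t}+te^{-t}(m-1)=t^2\int_1^m(m-u)\,e^{-tu}\,du\ \ge\ 0. \tag{9}$$

The last integrand has constant sign, so we may integrate in $t$ first. Using $\int_0^\infty e^{-tu}dt=1/u$ and $\int_0^\infty te^{-tu}dt=1/u^2$, we get

$$\begin{aligned}
\int_0^\infty r(t,m)\,\frac{dt}{t^2}&=\int_1^m\frac{m-u}{u}\,du=m\log m-m+1,\\
\int_0^\infty r(t,m)\,\frac{dt}{t}&=\int_1^m\frac{m-u}{u^2}\,du=m-1-\log m,
\end{aligned} \tag{10}$$

with values $1$ and $+\infty$ at $m=0$. Given $z$, the linear term of $r$ has mean zero and $e^{-tm}=\prod_k e^{-tw_k/n}$ has independent factors, so

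$$\mathbb{E}[r(t,m)\,|\,z]=\big(\mathbb{E}_\psi e^{-tw/n}\big)^n-e^{-t}=D_n(z,t). \tag{11}$$

In particular $D_n\ge0$. Substituting (10) into (7) and (8), and applying Tonelli's theorem and (11), proves (5). □

*Proof of Theorem 1.* Fix $z$ and $t$. Jensen's inequality for $y\mapsto y^{(n+1)/n}$ gives

$$\big(\mathbb{E}_\psi e^{-tw/(n+1)}\big)^{(n+1)/n}\le\mathbb{E}_\psi e^{-tw/n}.$$

Taking $n$th powers shows $0\le D_{n+1}\le D_n$, which with (5) proves (6). Next, $y\le e^{y-1}$ gives

$$0\le D_n\le\exp\Big(-\mathbb{E}_\psi\big[n(1-e^{-tw/n})\big]\Big)-e^{-t}\ \longrightarrow\ 0, \tag{12}$$

because $n(1-e^{-tw/n})$ lies in $[0,tw]$ and tends to $tw$, whose mean is $t$. If either gap in (5) is finite at $n=N$, its integrand at $N$ dominates all later ones, so that gap tends to zero by dominated convergence. □

*Proof of Proposition 2.* Put $g_n=D_n+e^{-t}$. Hölder's inequality, applied to

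$$e^{-tw/n}=\big(e^{-tw/(n-1)}\big)^{\frac{n-1}{2n}}\big(e^{-tw/(n+1)}\big)^{\frac{n+1}{2n}},$$

gives $g_n\le\sqrt{g_{n-1}g_{n+1}}\le(g_{n-1}+g_{n+1})/2$. Subtracting $e^{-t}$ and integrating proves the first claim.

If $G_{n+1}=G_n<\infty$, then $D_{n+1}=D_n$ for almost every $(z,t)$. The Jensen inequality in the preceding proof is strict unless $w$ is almost surely constant given $z$, and that constant must be its mean, one. This proves the second claim. □

## B. Infinite Values

The same integrand handles two boundary cases. We keep the notation of Appendix A.

### B.1. Infinite ELBO

Let $\ell(z)=\log(p(x,z)/h(z))$. Its positive part is at most $p(x,z)/h(z)$ and is therefore integrable, so an infinite ELBO must be $-\infty$. In that case $\underline{\mathcal{L}}_{n-1}=\mathcal{L}-\mathbb{E}[m\log m]=-\infty$ for every $n$.

Suppose that some $\bar{\mathcal{L}}_N$ is defined and less than $+\infty$. For $n\ge N$, the inequality $h_n\ge(N/n)h_N$ shows that the same holds for $\bar{\mathcal{L}}_n$. Write $\bar{\mathcal{L}}_n=\mathbb{E}_{z\sim h}u_n(z)$, where $u_n(z)=\mathbb{E}[\log(p/h_n)\,|\,z]$. Almost everywhere on $\{p(x,z)=0\}$, we have $u_n=\ell=-\infty$. Elsewhere, (10) and (11) give

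$$u_n(z)=\ell(z)+\int_0^\infty D_n(z,t)\,\frac{dt}{t}.$$

Since $u_N<\infty$ almost surely and $D_n\downarrow0$, it follows that $u_n\downarrow\ell$ almost surely. The positive part of $u_N$ is integrable, so monotone convergence gives $\bar{\mathcal{L}}_n\downarrow\mathcal{L}$.

### B.2. Limit of the Regularizer

Yin & Zhou (2018) define their regularizer directly as $B_{n-1}=\mathbb{E}[w_1\log(w_1/m)]$. This is finite even if $\underline{\mathcal{L}}=-\infty$, since the integrand lies between $w_1-m$ and $w_1\log n$. Symmetry, (10), and (11) give

$$B_{n-1}=\mathbb{E}\int_0^\infty\Big[\frac1n\sum_{k=1}^n r(t,w_k)-r(t,m)\Big]\frac{dt}{t^2}=\mathbb{E}_{z\sim h}\int_0^\infty(D_1-D_n)\,\frac{dt}{t^2},$$

where Tonelli's theorem applies because $r(t,\cdot)$ is convex. By monotone convergence,

$$B_{n-1}\ \uparrow\ \mathbb{E}[w_1\log w_1]=\mathbb{E}_\psi\,\mathrm{KL}\big(q(z\,|\,\psi)\,\|\,h(z)\big).$$

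This is their equation (6), whether its right side is finite or infinite.
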